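# The Number of Transition Windows in Multi-Rate Fluid Scheduling of Mixed-Criticality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fluid scheduling of dual-criticality implicit-deadline sporadic tasks on identical processors. In the multi-rate model of Ramanathan, Easwaran and Cho, a mode switch is followed by transition windows whose durations and execution rates are fixed offline. The model provides one window per high-criticality task. We ask how many windows are actually needed, requiring, as in the original analysis, that deadlines be met however long the high-criticality mode lasts. If the ratio of largest to smallest high-criticality period is bounded by a constant $R\ge2$, then $k$ windows cost a worst-case speed factor of $1+\Theta(k^{-2/3})$ relative to unlimited windows, on any number of processors. For arbitrary periods, $O(\varepsilon^{-7/2}\log^2(1/\varepsilon))$ windows give a factor of $1+\varepsilon$. Neither bound depends on the number of tasks. In contrast, no function of the number of tasks suffices for exact optimality. We also give a polynomial-time approximation scheme, in processor speed, for optimal rate and window assignment. The existing schedulability test can lose a factor arbitrarily close to $13/12$, however many windows it is given.

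## 1 Introduction

Fluid scheduling gives strong guarantees for Vestal's mixed-criticality (MC) model [14] on multiprocessors. In the dual-rate model [10], a high-criticality task runs at one rate before the mode switch and at another rate after it. This already achieves the optimal speed-up bound of $4/3$ against a clairvoyant scheduler [5, 6].

Ramanathan, Easwaran and Cho [13] schedule more task systems by letting the rates change several times after the switch. Each of the $n_H$ high-criticality tasks may have one unfinished job at the switch, so they provide $n_H$ transition windows. Their algorithm SOMA performs better in experiments. Its speed-up bound is again $4/3$, so that metric says nothing about what the windows contribute.

In this paper we treat the number of windows as a resource. Every window adds a column to the runtime rate table and a point at which rates must change. We ask how much faster the processors must be if only $k$ windows are allowed. One might expect the loss to vanish at $k=n_H$, or once the windows cover all the jobs that were unfinished at the switch. The following example shows otherwise.

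**Example 1.** Consider these tasks on one processor, with $\delta>0$ small.

| Task | Criticality | $C^L$ | $C^H$ | $T$ | Rate before the switch |
|---|---|---|---|---|---|
| $\tau_1$ | HI | $1/6$ | $1/2$ | 1 | $1/4$ |
| $\tau_2$ | HI | $\delta^2/2$ | $1/2$ | 1 | $\delta/2$ |
| $\tau_3$ | LO | $3/4$ | $3/4$ | 1 | $3/4$ |

After the switch, give the processor to $\tau_1$ and $\tau_2$ alternately, for half a time unit each. All deadlines are met at speed $1/(1-2\delta)$. At speed $1+\varepsilon$, however, the alternation can only be phased out slowly: every correct assignment keeps changing its rates for $\Omega(1/\varepsilon)$ periods. These claims are proved in Sects. 5 and 6.

**Contributions.** Below, $R$ is the ratio of largest to smallest high-criticality period. Speeds are compared with the best fluid assignment having no limit on its windows.

- We give an exact schedulability test for the multi-rate model, under the conventions of Sect. 2 (Sect. 3).
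- We show that $O(\varepsilon^{-3/2}\log 2R)$ windows give a speed factor of $1+\varepsilon$. Their positions depend only on $\varepsilon$ and the two extreme periods. We also give the bound $O(\varepsilon^{-7/2}\log^2(1/\varepsilon))$, which is free of $R$ (Sect. 4).
- We show that $\Omega(\varepsilon^{-3/2})$ windows can be necessary, on any number of processors and with $R<2$ (Sect. 5).
- We deduce the trade-off $1+\Theta(k^{-2/3})$ for bounded $R$. We also show that two high-criticality tasks can need arbitrarily many windows, and that the test of [13] can lose a constant factor (Sect. 6).
- We give a polynomial-time approximation scheme for rate and window assignment with arbitrary periods (Sect. 7). A polynomial-time optimal strategy was left open in [13], and this settles that problem up to a factor $1+\varepsilon$ in speed.

**Related Work.** Lee et al. [10] gave an exact test and an optimal assignment algorithm, MC-Fluid, for the dual-rate model. Baruah, Easwaran and Guo [6] proved its speed-up bound of $4/3$. Ramanathan and Easwaran [12] examined its limitations. The closest work is [13], which introduced the multi-rate model with a sufficient test. We know of no earlier bound on the number of windows needed. Agrawal and Baruah [1] separate the cost of non-clairvoyance from other losses in MC scheduling, and our choice of baseline is in that spirit.

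Several of our tools come from elsewhere. Ekberg and Yi [7] bound the demand of unfinished jobs by crediting their guaranteed progress. Albers and Slomka [2] replace demand by a linear function after about $1/\varepsilon$ periods. Our upper bound uses a form of Glaeser's inequality [8]. Our lower bound uses the sum-difference argument of Katz and Tao [9] from the Kakeya problem, an area recently also connected to hashing [3]. Our algorithm combines disjunctive programming [4] with vertex rounding [11].

**Organization.** Sect. 2 defines the model and Sect. 3 gives the test. Sects. 4 and 5 prove the upper and lower bounds. Sect. 6 derives their consequences, Sect. 7 presents the algorithm, and Sect. 8 concludes.

## 2 System Model

A system $\tau$ of sequential sporadic tasks runs on $m$ identical processors. Task $\tau_i$ has period and relative deadline $T_i$, criticality LO or HI, and execution time estimates $0<C_i^L\le C_i^H$. The two estimates are equal for LO-tasks. Put $u_i^L=C_i^L/T_i$ and $u_i^H=C_i^H/T_i$.

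Let $\tau_L$ and $\tau_H$ be the sets of LO- and HI-tasks, with $n_H=|\tau_H|\geq 1$ and $U=\sum_{\tau_H}u_i^H$. The extreme periods in $\tau_H$ are $T_{\min}$ and $T_{\max}$. The *period ratio* is $R=T_{\max}/T_{\min}$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**MC Modes.** The system begins in LO-mode. It switches to HI-mode when a HI-job has received $C_i^L$ units of execution without completing. LO-tasks are then dropped, and every unfinished or later HI-job may need up to $C_i^H$ units in total. A HI-job that is unfinished at the switch is a *carry-over job*. We measure time from the switch.

### 2.1 Multi-rate Fluid Model

**Definition 1 (Assignment).** An *assignment at speed $s$* consists of a LO-mode rate $\theta_i\in(0,s]$ for each task and a measurable HI-mode rate $r_i:[0,\infty)\to[0,s]$ for each HI-task, such that
$$\sum_{\tau}\theta_i\le sm\qquad\text{and}\qquad\sum_{\tau_H}r_i(t)\le sm\quad\text{for all }t.$$
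It has *$k$ windows* if there are *boundaries* $0=t_0\le t_1\le\dots\le t_k$ such that every $r_i$ is constant on each $[t_{j-1},t_j)$ and on $[t_k,\infty)$.

A pending job runs at the rate of its task, and unused capacity is not reassigned. The dual-rate model has $k=0$, and the model of [13] has $k=n_H$.

**MC-Correctness.** An assignment is *correct* if it meets all deadlines in LO-mode and all HI-task deadlines in HI-mode. As in the analysis of [13], we adopt two conventions. First, the switch may come at any instant at which no job has yet exceeded $C_i^L$. This loses nothing if two HI-tasks have $C_i^H>C_i^L$, because the switch can then be triggered by a task other than the one being analysed. Second, no credit is taken for a return to LO-mode.

**Definition 2 (Required speed).** Let $s_k$ be the infimum of the speeds at which $\tau$ has a correct assignment with $k$ windows. Let $s_\infty$ be the infimum over all correct assignments.

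## 3 Schedulability Test

For a HI-task define
$$S_i(t)=\int_0^tr_i,\qquad d_i=T_i-C_i^L/\theta_i,\qquad g_i(t)=C_i^H-\theta_i(T_i-t).$$

**Lemma 1 (Exact test).** *An assignment is correct if and only if $\theta_i\ge u_i^L$ for every task, and every HI-task satisfies*
$$S_i(t)\ge g_i(t)\qquad(d_i\le t\le T_i),\tag{1}$$
$$S_i(t+T_i)-S_i(t)\ge C_i^H\qquad(t\ge0).\tag{2}$$

*Proof.* Jobs of one task do not overlap while deadlines are met, so each job can be considered alone. In LO-mode a job is offered $\theta_iT_i$ units, which gives the first condition.

A job released before the switch with deadline $t$ has been offered $\theta_i(T_i-t)$ units by the switch. It can be a carry-over job only if this is at most $C_i^L$, that is, if $t\ge d_i$. For every such $t$ it may need $g_i(t)$ further units, which gives (1). A job released at $t\ge0$ gives (2). ∎

With $k$ windows, it suffices to check (1) at $d_i$, at $T_i$ and at the boundaries between them. It suffices to check (2) at the nonnegative points among $t_j$ and $t_j-T_i$. Thus, for fixed windows and fixed $\theta_i$, the test consists of $O(k)$ linear inequalities in the $k+1$ HI-mode rates of the task.

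Condition (2) implies $\liminf_{t\to\infty}S_i(t)/t\ge u_i^H$. Conversely, the *full reservation* $\theta_i=r_i(t)=u_i^H$ satisfies (1) and (2). Hence
$$s_*:=\max\Big\{\tfrac1m\textstyle\sum_\tau u_i^L,\ \tfrac Um,\ \max_\tau u_i^H\Big\}\le s_\infty\le s_k\le s_0\le2s_*.\tag{3}$$

## 4 Upper Bound on the Number of Windows

We convert an arbitrary correct assignment into one with few windows, in three steps.

1. **Smoothing.** Average the assignment over slightly accelerated copies of itself.
2. **Interpolation.** Replace each rate by its averages over the cells of a grid.
3. **Termination.** Blend the result gradually into constant rates.

By scaling execution times, assume that the given assignment has speed 1. Let $1/\varepsilon\ge64$ be an integer. When discussing one HI-task, we drop its index and write $C=C^H$ and $u=u^H$.

### 4.1 Smoothing

Put $\alpha=1/(1-2\varepsilon)$ and $\sigma=\alpha+\varepsilon\le1+4\varepsilon$. Bars denote the quantities of the smoothed assignment.

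**Lemma 2.** *There is an assignment $(\bar\theta,\bar r)$ at speed $\sigma$, with $\bar\theta=\alpha\theta$, in which every HI-task has $\bar d\ge2\varepsilon T$ and*
$$\bar S(t-2\varepsilon T)\ge\bar g(t)\qquad(\bar d\le t\le T),\tag{4}$$
$$\bar S(t+(1-2\varepsilon)T)-\bar S(t)\ge C\qquad(t\ge0).\tag{5}$$
*Moreover, $\bar r$ is smooth on $(0,\infty)$, and for an absolute constant $c_1\ge1$,*
$$|\bar r''(x)|\le B(t):=c_1C\,\frac{1+\varepsilon t/T}{(\varepsilon t)^3}\qquad(x\ge t/2>0).\tag{6}$$

*Proof.* In each interval $[jT,(j+1)T)$, keep only the first $C$ and the last $C$ units of service. This preserves (1), since $g\le C$ on $[0,T]$. It also preserves (2): an interval of length $T$ consists of a suffix of one such interval and a prefix of the next, and each part keeps either all its service or at least $C$ units. Now any interval of length $y$ carries at most $2C(y/T+2)$ units.

Fix a smooth probability density $\psi$ with support in $(0,1)$, and let
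$$\bar S(t)=\int_0^1S\big((\alpha+\varepsilon z)t\big)\,\psi(z)\,dz .$$
Every accelerated copy respects the capacities at speed $\sigma$ and satisfies (5). Hence so does their average.

We have $\bar d=2\varepsilon T+(1-2\varepsilon)d$. For $t\in[\bar d,T]$, the point $t'=\alpha(t-2\varepsilon T)$ lies in $[d,T]$, and $T-t'=\alpha(T-t)$. Therefore $\bar g(t)=g(t')\le S(t')\le\bar S(t-2\varepsilon T)$, which is (4).

Finally, a change of variable gives
$$\bar r(t)=\int r(x)\,\frac{x}{\varepsilon t^2}\,\psi\Big(\frac{x/t-\alpha}{\varepsilon}\Big)\,dx .$$
The kernel is supported on $x\in[\alpha t,\sigma t]$, an interval of length $\varepsilon t$. Its second derivative in $t$ is $O((\varepsilon t)^{-3})$. Thus $|\bar r''(t)|=O\big(C(1+\varepsilon t/T)(\varepsilon t)^{-3}\big)$. This bound decreases in $t$, and (6) follows. ∎

### 4.2 Interpolation

A *grid* is a locally finite, unbounded subset of $[0,\infty)$ that contains 0. It divides time into *cells* $[p,q)$. Let $\hat S$ interpolate $\bar S$ linearly between grid points. Its slope $\hat r$ on a cell is the average of $\bar r$ there, so the capacity constraints still hold.

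**Definition 3 (Fine grid).** A grid is *fine for $T$* if every cell $[p,q)$ with $p\le\varepsilon^{-3/2}T$ satisfies
$$q-p\le\omega_T(p):=\max\{\varepsilon T,\ \varepsilon^{5/4}T^{1/4}p^{3/4},\ \varepsilon^{3/2}p\}.$$

The function $\omega_T(p)$ is nondecreasing in both $T$ and $p$. In particular, adding points preserves fineness.

The next lemma bounds the interpolation error by a small shift in time plus a small remainder. It rests on Glaeser's observation [8] that a smooth nonnegative function has a small derivative wherever it is small.

**Lemma 3.** *Suppose $F'=f\ge0$ and $|f''|\le B$ on $[x-2H,x+2H]$, where $B>0$. Let $\hat F$ interpolate $F$ linearly on an interval of length $w\le H$ that contains $x$. Then*
$$|\hat F(x)-F(x)|\le\frac{w^2}{H}\min_{|y-x|\le H}f(y)+\frac{w^2BH}{2}.$$

*Proof.* For $|y-x|\le H$, Taylor's theorem gives $0\le f(y\pm H)\le f(y)\pm Hf'(y)+BH^2/2$. So $f_1=f+BH^2/2$ satisfies $|f_1'|\le f_1/H$ on $[x-H,x+H]$. Hence $\max f_1\le e^2\min f_1\le8\min f_1$ on that interval. The interpolation error is at most $\frac{w^2}{8}\max|f'|\le\frac{w^2}{8H}\max f_1$. ∎

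**Lemma 4.** *If the grid is fine for $T$, then $\hat S$ satisfies (1) with the rate $\bar\theta$. Also, with $c_2=16c_1$,*
$$\hat S(t+T)-\hat S(t)\ge(1-c_2\varepsilon)C\qquad(t\ge0).\tag{7}$$

*Proof.* The cell containing a point $t\in[\bar d,T]$ has length at most $\varepsilon T$. So $\hat S(t)\ge\bar S(t-\varepsilon T)$, and (4) gives (1). For (7), put $t^*=\varepsilon^{-3/2}T/4\geq 2T/\varepsilon$ and consider three cases.

*Case 1 ($t\le T/\varepsilon$).* By (5), it suffices to show
$$\hat S(t)\le\bar S(t+\varepsilon T)+3c_1\varepsilon C,\qquad\hat S(t+T)\ge\bar S(t+T-\varepsilon T)-3c_1\varepsilon C.$$
Let $x\in\{t,t+T\}$, so that $x\le2T/\varepsilon$, and let $w$ be the length of its cell. If $w\le\varepsilon T$, the inequality for $x$ follows from monotonicity.

Otherwise, fineness gives $w^4\le2\varepsilon^5Tx^3$. Put $H=w^2/(\varepsilon T)$. Then $\varepsilon T<w<H\le2\varepsilon x$, so $x-2H\ge x/2$. Apply Lemma 3 to $\bar S$ with $B=B(x)\le3c_1C/(\varepsilon x)^3$:
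$$|\hat S(x)-\bar S(x)|\le\varepsilon T\min_{|y-x|\le H}\bar r(y)+\frac{w^4B}{2\varepsilon T}.$$
The first term is at most the increase of $\bar S$ over either of $[x-\varepsilon T,x]$ and $[x,x+\varepsilon T]$. The second is at most $3c_1\varepsilon C$.

*Case 2 ($T/\varepsilon<t\le t^*$).* Here $B:=B(t)\le2c_1u/(\varepsilon t)^2$. For $y\ge3t/4$, Equation (5) and Taylor's theorem give
$$C\le\int_{y-T/2}^{y+T/2}\bar r\le T\bar r(y)+\frac{BT^3}{24}.\tag{8}$$
Thus $f=\bar r-u+BT^2/2$ is nonnegative on $[t-2T,\infty)$. An antiderivative of $f$ has the same interpolation error as $\bar S$. The cells of $t$ and $t+T$ have length at most $\omega_T(2t)\le w:=2\varepsilon^{3/2}t\le T/2$.

Let $Z=\bar S(t+T)-\bar S(t)-C\ge0$. The minimum of $f$ on $[t,t+T]$ is at most its mean, $Z/T+BT^2/2$. By Lemma 3 with $H=T$, the error at each of $t$ and $t+T$ is at most
$$w^2Z/T^2+w^2BT\le Z/4+8c_1\varepsilon C.$$
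Hence $\hat S(t+T)-\hat S(t)\ge C+Z/2-16c_1\varepsilon C$.

*Case 3 ($t>t^*$).* Inequality (8) with $B=B(t^*)$ gives, regardless of the grid,
$$\bar r(y)\ge(1-2c_1\varepsilon)u\qquad(y\ge3t^*/4).\tag{9}$$
The cell of $t^*$ has length at most $T/2$. So every cell that meets $[t^*,\infty)$ lies in the range of (9), and $\hat r$ obeys the same bound on it. ∎

### 4.3 Choice of windows

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $\tau$ and every $\varepsilon\le\varepsilon_0$ with $1/\varepsilon$ a positive integer, one can construct*

*(a) $O(\varepsilon^{-3/2}\log2R)$ windows that depend only on $\varepsilon$, $T_{\min}$ and $T_{\max}$, and*

*(b) $O(\varepsilon^{-7/2}\log^2(1/\varepsilon))$ windows that depend only on $\varepsilon$ and the pairs $(T_i,u_i^H)$ of the HI-tasks.*

*For either choice, if $\tau$ has a correct assignment at speed $s$, then it has one with these windows at speed $(1+c\varepsilon)s$. For rational input, the windows are computable in time polynomial in $1/\varepsilon$ and the input size.*

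*Proof.* Take $s=1$. For $P>0$ define a grid $G_P$ as follows. Cut $[0,P]$ into $1/\varepsilon$ equal cells. For $j\ge0$, cut $[2^jP,2^{j+1}P]$ into
$$\big\lceil\min\{\varepsilon^{-5/4}2^{j/4},\ \varepsilon^{-3/2}\}\big\rceil$$
equal cells. Every cell $[p,q)$ has length at most $\omega_P(p)$, so $G_P$ is fine for all $T\ge P$. Summing a geometric series over $2^j\le1/\varepsilon$ shows that $G_P$ has $O(\varepsilon^{-3/2}\log2x)$ points in $[0,xP/\varepsilon]$, for every $x\ge1$.

For each part, we first build a grid that contains all multiples of $T_{\max}$ and has the claimed number of points up to $T_{\max}/\varepsilon$. We also build rates $\hat r_i$ at speed $1+O(\varepsilon)$ that are constant on its cells and satisfy (1) and (7).

*Part (a).* Add the multiples of $T_{\max}$ to $G_{T_{\min}}$ and apply Lemma 4.

*Part (b).* Put $\gamma=\varepsilon^2/\lceil\log_2(1/\varepsilon)\rceil$. The *weight* of an octave $[2^\ell,2^{\ell+1})$ is the sum of $u_i^H$ over the HI-tasks with periods in it. Call the octave *heavy* if its weight exceeds $\gamma U$. There are at most $1/\gamma$ heavy octaves. For each one, include the points of $G_{2^\ell}$ up to the first point beyond $\varepsilon^{-3/2}2^{\ell+1}$. This takes $O(\varepsilon^{-7/2}\log^2(1/\varepsilon))$ points in total, and Lemma 4 covers all tasks in heavy octaves.

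Scan the other nonempty octaves in increasing order, and collect them into at most $1/\gamma+1$ groups of weight at most $2\gamma U$. To a group whose octaves span $[2^\ell,2^{\ell'})$, assign the interval
$$I=[\varepsilon2^\ell,\ \varepsilon^{-3/2}2^{\ell'}).$$
Complete the grid with the endpoints of these intervals and the multiples of $T_{\max}$. On $I$, replace the interpolated rate of each task in the group by $v_i=\min\{\sigma,u_i^H/\varepsilon\}\ge u_i^H$.

If $t\in I$, then the span of the group meets $[\varepsilon^{3/2}t,t/\varepsilon]$. The spans are disjoint unions of octaves, so this happens for $O(\log(1/\varepsilon))$ groups. The total rate therefore grows by $O(\log(1/\varepsilon)\,\gamma U/\varepsilon)=O(\varepsilon m)$.

By a time $t\in[\bar d,T]$, a task in the group receives at least $v(t-\varepsilon T)\ge\min\{\sigma(t-2\varepsilon T),C\}$ units. This is at least $\bar g(t)$ by (4), so (1) holds. By (9), its rate is at least $(1-2c_1\varepsilon)u$ at all times from $\varepsilon T$ on. So (7) holds as well.

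*Termination.* In both parts, put $\varphi(t)=\min\{1,\varepsilon\lfloor t/T_{\max}\rfloor\}$ and use the rates
$$(1-\varphi(t))\,\hat r_i(t)+\varphi(t)\,u_i^H.$$
They are constant on cells, and constant from $T_{\max}/\varepsilon$ on. They respect the capacities by (3). They equal $\hat r_i$ before $T_{\max}$, so (1) still holds.

On an interval of length $T$, the function $\varphi$ stays in some range $[\varphi_0,\varphi_0+\varepsilon]$. By (7), the service in that interval is at least
$$\max\{0,1-\varphi_0-\varepsilon\}(1-c_2\varepsilon)C+\varphi_0C\ \ge\ (1-(c_2+1)\varepsilon)C.$$
Dividing all HI-mode rates by $1-(c_2+1)\varepsilon$ restores (2). ∎

## 5 Lower Bound on the Number of Windows

We combine many copies of Example 1 with different periods. The intuition is as follows. The surplus service of a task must oscillate for about $1/\varepsilon$ periods. By (2), its graph in each period lies above its graph in the previous one. These graphs are polygons with corners at window boundaries. With $K$ boundaries per period, the corners cannot line up for most tasks, and the mismatch wastes about $K^{-2}$ per period. Only $\varepsilon$ is available, so $K$ must be of order $\varepsilon^{-1/2}$.

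**Definition 4 (The system $\tau(M,\delta)$).** Let $M\ge m$ be an integer, let $0<\delta\le1/4$, and put $h=m/(2M)$. For each $p=0,\dots,M-1$ there are two HI-tasks with period $1+p/M$ and $u^H=h$: a *front* task with $u^L=h/3$, and a *back* task with $u^L=\delta^2h$. There are also $m$ LO-tasks with period 1 and utilization $3/4$.

Example 1 is the case $M=m=1$.

**Lemma 5.** *The system $\tau(M,\delta)$ has $s_\infty\le1/(1-2\delta)$.*

*Proof.* Give a front task $\theta=h/2$, and the rate $2h$ in the first half of each interval $[jT,(j+1)T)$. Then $d=T/3$, and on $[d,T]$ we have $S(t)=\min\{2ht,hT\}\ge h(T+t)/2=g(t)$.

Give a back task $\theta=\delta h$, and the rate $2h/(1-2\delta)$ in each second half. Then $d=(1-\delta)T$ and $S(d)=hT$.

Both tasks have rate zero at other times. They satisfy (1), and they satisfy (2) by periodicity. The HI-mode rates sum to at most $m/(1-2\delta)$, and the LO-mode rates sum to $m(1+\delta/2)$. Since $2h\le1$, no single rate exceeds $1/(1-2\delta)$. ∎

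### 5.1 Persistence of oscillation

Fix a correct assignment for $\tau(M,\delta)$ at speed $1+\varepsilon$. Write $\langle\cdot\rangle$ for the average over the $2M$ HI-tasks. Define the *surplus* $E_i(t)=S_i(t)/h-t$, and let $e_i=\max_{[0,T_i]}E_i\ge0$. For $t,y\ge0$,
$$E_i(t+T_i)\ge E_i(t),\qquad E_i(t+y)\ge E_i(t)-y,\qquad E_i(t)\ge-2,\qquad\langle E_i(t)\rangle\le\varepsilon t.\tag{10}$$
The first inequality is (2), and the second holds because $r_i\ge0$. The third follows from these two, and the fourth is the capacity bound. The first also shows that every interval $[t,t+T_i]$ contains a point where $E_i\ge e_i$.

For a front task, (1) at $d_i$ gives
$$E_i(d_i)\ge\frac{T_i}{3}\Big(\frac h{\theta_i}-1\Big).\tag{11}$$

Put $N=1/(16\varepsilon)$. Call a HI-task *depleted at time $a$* if $e_i-E_i(a)>1/32$.

**Lemma 6.** *If $\varepsilon\le1/32$, then at every $a\in[2,N]$ at least a fraction $1/64$ of the HI-tasks is depleted.*

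*Proof.* The LO-tasks take a total rate of at least $3m/4$. So the mean of $\theta_i/h$ over the front tasks is at most $1/2+2\varepsilon\le9/16$. By (11) and $e_i\geq0$, each front task has $e_i\ge(h/\theta_i-1)/3$. By convexity, the mean of $e_i$ over the front tasks is at least $7/27$.

Hence $\langle e_i\rangle\ge1/8$, and $\langle e_i-E_i(a)\rangle\ge1/16$. Each term is at most 2, because $E_i\ge e_i$ somewhere in $[a-T_i,a]$. If $p$ is the depleted fraction, then $1/16\le1/32+2p$. ∎

### 5.2 Alignment of window boundaries

Corners that line up over several periods form an approximate arithmetic progression of boundaries. The next lemma limits the number of such progressions. It is the argument of Katz and Tao [9, Sect. 4], with a multiplicity $\mu$ carried along.

**Lemma 7.** *Let $X\subset\mathbb Z$ be finite, and let $\mathcal L$ be a set of integer pairs $(x,v)$ with $x-jv\in X$ for $j=0,3,4,6$. If each $v$ occurs in at most $\mu$ pairs, then $|\mathcal L|\le\mu^{1/4}|X|^{7/4}$.*

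*Proof.* Write $\pi_j(x,v)=x-jv$. Any two of these projections determine the pair. Define
$$V=\{(\ell_1,\ell_2)\in\mathcal L^2:\pi_0\ell_1=\pi_0\ell_2\},$$
$$Q=\{((\ell_1,\ell_2),(\ell_3,\ell_4))\in V^2:\pi_4\ell_1=\pi_4\ell_3,\ \pi_6\ell_2=\pi_6\ell_4\}.$$
Two applications of the Cauchy–Schwarz inequality give $|Q|\ge|V|^2/|X|^2\ge|\mathcal L|^4/|X|^4$.

For an element of $Q$ with $\ell_4=(x_4,v_4)$, the defining equations give
$$2\pi_3\ell_1-\pi_3\ell_2-\pi_6\ell_3=3v_4 .$$
So the triple $(\pi_3\ell_1,\pi_3\ell_2,\pi_6\ell_3)$ leaves at most $\mu$ choices for $\ell_4$. Then $\ell_3$ is determined by $\pi_0$ and $\pi_6$, next $\ell_2$ by $\pi_3$ and $\pi_6$, and finally $\ell_1$ by $\pi_0$ and $\pi_3$. Hence $|Q|\le\mu|X|^3$. ∎

**Theorem 2.** *Let $0<\varepsilon\le1/448$ and $M\ge\max\{m,1/\varepsilon\}$. If $\tau(M,\delta)$ has a correct assignment with $k$ windows at speed $1+\varepsilon$, then $k=\Omega(\varepsilon^{-3/2})$.*

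*Proof.* *Step 1: a time with little waste and few boundaries.* For $a\ge2$ and $\lambda\in[0,1)$, define
$$\Lambda_i(a,\lambda)=\max_{0\le y\le T_i}\{64E_i(a-y)-\lambda y\}.$$
By (10), we have $\Lambda_i(a+T_i,\lambda)\ge\Lambda_i(a,\lambda)$ and $-128\le\Lambda_i(a,\lambda)\le64(E_i(a)+2)$. For $a\ge14$, define the *waste*
$$D_i(a)=\int_0^1\big(\Lambda_i(a,\lambda)-\Lambda_i(a-6T_i,\lambda)\big)\,d\lambda\ \ge0.$$
Its integral over $a\in[14,N]$ telescopes, leaving only the ranges $[N-6T_i,N]$ and $[14-6T_i,14]$. Therefore
$$\int_{14}^N\langle D_i(a)\rangle\,da\le64\int_{N-12}^N\langle E_i(a)+4\rangle\,da\le3120 .$$

Let $K(a)$ count the points $t_1,\dots,t_k$ in $[a-14,a]$. Its integral is at most $14k$. Since $N-14\ge1/(32\varepsilon)$, Markov's inequality gives one time $a\in[14,N]$ with
$$\langle D_i(a)\rangle\le c_3\varepsilon\qquad\text{and}\qquad K:=K(a)\le c_3\varepsilon k,\tag{12}$$
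where $c_3\ge1$ is absolute. Fix this $a$, and put $\beta=2048c_3\varepsilon\ge1/M$. We will show that $\beta K^2=\Omega(1)$.

*Step 2: corners.* Consider a task depleted at $a$, and drop its index. For $0\le j\le6$, let $y_j(\lambda)$ be the smallest maximizer in $\Lambda(a-jT,\lambda)$. The maximum is at least $64e-2>64E(a)$. By (10), the values at $y=0$ and $y=T$ are at most $64E(a)$. So the maximizer is interior. Since $E$ is piecewise linear,
$$b_j(\lambda):=a-jT-y_j(\lambda)$$
is one of the $K$ boundaries. In particular, $K\ge1$ by Lemma 6.

The function $\Lambda(a-jT,\cdot)$ is a maximum of finitely many linear functions. Hence $y_j$ is nonincreasing, and $-y_j$ is the derivative of this function at all but finitely many points. Put $\phi_j(\lambda)=\Lambda(a,\lambda)-\Lambda(a-jT,\lambda)$. Then
$$0\le\phi_j\le\phi_6,\qquad\phi_j'=y_j-y_0\ \text{ a.e.},\qquad\int_0^1\phi_6=D(a).$$

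*Step 3: a partition of the slopes.* A *piece* is a maximal half-open dyadic interval $J\subseteq[0,1)$ on which $y_0$ varies by at most $\beta/|J|$. Since $0\le y_0\le2$, the pieces form a finite partition of $[0,1)$. Let $\lambda_J$ be the midpoint of $J$.

Call $J$ *short* if $|J|<1/(8K)$. By maximality, the dyadic parent of a short piece contains a jump of $y_0$. There are fewer than $K$ jumps, and each short piece lies within $1/(4K)$ of one. So the short pieces have total length at most $1/2$.

Put $\rho=\beta/|J|$. Call $J$ *aligned* if $|y_j(\lambda_J)-y_0(\lambda_J)|\le2\rho$ for $j=3,4,6$. Suppose this fails for some $j$. By monotonicity of $y_j$, either $\phi_j'>\rho$ a.e. on the left half of $J$, or $\phi_j'<-\rho$ a.e. on the right half. As $\phi_j\ge0$, in both cases
$$\int_J\phi_6\ge\int_J\phi_j\ge\frac\rho2\Big(\frac{|J|}2\Big)^2=\frac{\beta|J|}8 .$$
So the pieces that are not aligned have total length at most $8D(a)/\beta$.

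Let $n_i(\kappa)$ be the number of aligned pieces of length $\kappa$ for task $\tau_i$, or zero if the task is not depleted. Every depleted task satisfies
$$\frac12\le\frac{8D_i(a)}\beta+\sum_{\kappa\ge1/(8K)}\kappa\,n_i(\kappa),$$
where $\kappa$ ranges over $1,\frac12,\frac14,\dots$. Averaging with Lemma 6 and (12) gives
$$\sum_{\kappa\ge1/(8K)}\kappa\,\langle n_i(\kappa)\rangle\ge\frac1{128}-\frac1{256}=\frac1{256}.\tag{13}$$

*Step 4: counting aligned pieces.* Fix $\kappa$, and let $\rho=\beta/\kappa\ge1/M$. Classify the HI-tasks by $v=\lfloor T_i/\rho\rfloor$. Each class contains at most a fraction $\rho+1/M\le2\rho$ of them. From each class, choose a task with the largest $n_i(\kappa)$. For each piece $J$ counted by that number, put the pair
$$(x,v)=\big(\lfloor b_0(\lambda_J)/\rho\rfloor,\ v\big)$$
into a set $\mathcal L$. Each $v$ occurs in at most $1/\kappa$ pairs.

At most six pieces yield the same pair. Indeed, seven pieces would have at least four distinct parents, and $y_0$ varies by more than $\rho/2$ on each parent. Two whole parents would lie between the midpoints of the first and last pieces. The values of $b_0$ at these midpoints would then differ by more than $\rho$, a contradiction. Consequently $\langle n_i(\kappa)\rangle\le12\rho|\mathcal L|$.

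Alignment means that $|b_0(\lambda_J)-jT-b_j(\lambda_J)|\le2\rho$. So for $j=0,3,4,6$,
$$-3<(x-jv)-b_j(\lambda_J)/\rho\le8 .$$
All the integers $x-jv$ therefore lie in one set of size at most $11K$. Lemma 7 gives
$$\kappa\,\langle n_i(\kappa)\rangle\le12\beta\,\kappa^{-1/4}(11K)^{7/4}.$$

The sum of these bounds over dyadic $\kappa\ge1/(8K)$ is $O(\beta K^2)$. By (13), $K=\Omega(\varepsilon^{-1/2})$. By (12), $k=\Omega(\varepsilon^{-3/2})$. ∎

## 6 Properties of the Multi-rate Fluid Model

**Trade-off between windows and speed.** Let $\Gamma_k(m,R)$ be the supremum of $s_k/s_\infty$ over all systems on $m$ processors with period ratio at most $R$.

**Theorem 3.** *There are absolute constants $c',c''>0$ such that, for all $k,m\ge1$ and $R\ge2$,*
$$1+c'k^{-2/3}\ \le\ \Gamma_k(m,R)\ \le\ 1+c''\Big(\frac{\log R}{k}\Big)^{2/3}.$$

*Proof.* The upper bound follows from Theorem 1(a) when $k/\log R$ exceeds a suitable constant, and from (3) otherwise.

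For the lower bound, take $\varepsilon$ to be a small enough constant multiple of $k^{-2/3}$. Take $\delta=\varepsilon/8$ and $M\ge\max\{m,1/\varepsilon\}$. Theorem 2 gives $s_k\ge1+\varepsilon$, and Lemma 5 gives $s_\infty\le1/(1-\varepsilon/4)$. The ratio is at least $1+\varepsilon/2$. ∎

**Limits of $n_H$ windows and of the existing test.** The following proposition uses only two HI-tasks and one processor.

**Proposition 1.** *Consider Example 1, for which $s_\infty\le1/(1-2\delta)$.*

*(a) Let $0<\varepsilon\le1/32$ and $\delta\le\varepsilon/8$. At speed $1+\varepsilon$ there are correct assignments with finitely many windows, and each of them has more than $1/(16\varepsilon)-2$ windows.*

*(b) Every assignment that passes the test of [13], with any number of windows, has speed at least $13/12$.*

*Proof.* (a) Existence follows from Theorem 1, since $s_\infty<1+\varepsilon$. For each integer $a\in[2,N]$, Lemma 6 gives a task with
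$$E_i(a-1)\le E_i(a)<e_i\le\max_{[a-1,a]}E_i.$$
Its surplus is not linear on $[a-1,a]$, so $(a-1,a)$ contains a boundary.

(b) The test requires $r_i(t)\ge u_i^H$ for all $t\ge d_i$ [13, Theorem 2]. Write the speed as $1+\varepsilon$, so that $\theta_1\le1/4+\varepsilon$. Since $E_2(1)\ge0$, Equations (10) and (11) give
$$2\varepsilon\ge E_1(1)\ge E_1(d_1)\ge\frac13\Big(\frac1{1/2+2\varepsilon}-1\Big).$$
This forces $\varepsilon\ge1/12$. ∎

**Gain over the dual-rate model.** With unrestricted periods, the windows can be worth the whole factor $4/3$.

**Proposition 2.** *The supremum of $s_0/s_\infty$ over all task systems and all $m$ is $4/3$.*

*Proof.* Every system with $s_*\le3/4$ has a correct dual-rate assignment at speed 1 [6]. Hence $s_0\le\frac43s_*\le\frac43s_\infty$.

For the converse, take $m=1$ and one LO-task of utilization $2/3$. For an integer $q>2$, add $n=q^2$ HI-tasks with $T_i=2^i$, $u_i^H=1/n$ and $u_i^L=1/(3n)$. Give each HI-task $\theta_i=u_i^L/(1-2/q)$ and the HI-mode rate $1/n$, increased by $1/q$ on $[T_i/q,2T_i/q)$. These intervals are disjoint, and $S_i(d_i)=S_i(2T_i/q)\ge C_i^H$. So $s_\infty\to1$ as $q\to\infty$.

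For a constant rate $r_i$, Condition (1) at $d_i$ reads $u_i^L/\theta_i+(u_i^H-u_i^L)/r_i\le1$. Averaging over the HI-tasks and using convexity gives $\frac{1/3}{s-2/3}+\frac{2/3}s\le1$. Hence $s_0\ge4/3$. ∎

## 7 Rate and Window Assignment Strategy

SOMA fixes the order of the carry-over deadlines heuristically and optimizes subject to the test of [13]. By Proposition 1(b), no algorithm based on that test can approach $s_\infty$ on all systems. Theorem 1(b) allows a different method, because it fixes a constant number of windows before any rate is chosen.

Take those windows, and let $k$ be their number. For a trial speed $s\geq s_*$ and a HI-task $\tau_i$, define the *candidate rates*
$$\Theta_i=\{u_i^L(1+\varepsilon)^j:j=0,1,\dots\}\cap(0,s].$$
For $\theta\in\Theta_i$, let $P_i(\theta)\subseteq[0,s]^{k+1}$ be the polytope of HI-mode rate vectors that satisfy (1) and (2). Call $\tau_i$ *large* if $u_i^H>\varepsilon U/(k+2)$.

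**Definition 5 (Assignment program).** Find scalars $y_{i\theta}\ge0$ and vectors $z_{i\theta}$, for $\tau_i\in\tau_H$ and $\theta\in\Theta_i$, such that
$$\sum_\theta y_{i\theta}=1,\qquad z_{i\theta}\in y_{i\theta}P_i(\theta),\qquad\sum_{\tau_L}u_i^L+\sum_{i,\theta}\theta\,y_{i\theta}\le sm,\qquad\sum_{i,\theta}z_{i\theta}\le sm\,\mathbf 1 .$$
Here $z\in yP$ stands for the inequalities of $P$ with their constant terms multiplied by $y$, as in [4]. Thus the program is linear.

**Algorithm 1.**

1. Try the speeds $s=s_*(1+\varepsilon)^j$ for $j=0,1,\dots$. For each, try every way of restricting each large task to one candidate rate. Stop at the first feasible program.
2. Discard the pairs $(i,\theta)$ with $y_{i\theta}=0$, and fix the vectors $p_{i\theta}=z_{i\theta}/y_{i\theta}\in P_i(\theta)$ for the others. Substitute $z_{i\theta}=y_{i\theta}p_{i\theta}$, and find a vertex of the resulting program in $y$.
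3. Give each task with $y_{i\theta}=1$ the rates $(\theta,p_{i\theta})$. Give every other HI-task its full reservation, and every LO-task the rate $u_i^L$.

**Theorem 4.** *Fix $\varepsilon$ as in Theorem 1. For every $m$ and every task system with rational parameters, Algorithm 1 runs in polynomial time. It returns a correct assignment with $O(\varepsilon^{-7/2}\log^2(1/\varepsilon))$ windows at speed at most $(1+\varepsilon)^3(1+c\varepsilon)s_\infty$.*

*Proof.* Raising $\theta_i$ only weakens (1). So we may round the LO-mode rates of the HI-tasks given by Theorem 1(b) up to candidate rates. This shows that Step 1 succeeds for every trial speed above $(1+\varepsilon)(1+c\varepsilon)s_\infty$. Hence it stops with $s\le(1+\varepsilon)^2(1+c\varepsilon)s_\infty$.

Apart from nonnegativity, the program in Step 2 has $n_H$ equations and $k+2$ inequalities. A vertex therefore has at most $n_H+k+2$ positive coordinates. So at most $k+2$ tasks are split between candidate rates, and none of them is large. Their full reservations add at most $\varepsilon U\le\varepsilon sm$ to each capacity constraint, and each reservation is at most $s_*\le s$. By Lemma 1, the result is correct at speed $(1+\varepsilon)s$.

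By (3), there are $O(1/\varepsilon)$ trial speeds. Each $\Theta_i$ has polynomial size, and there are at most $(k+2)/\varepsilon$ large tasks, which is a constant. So the algorithm solves polynomially many linear programs of polynomial size. ∎

**Algorithm Complexity.** The degree of the polynomial grows quickly with $1/\varepsilon$. The scheme establishes approximability, and we have not evaluated it experimentally.

## 8 Summary

We determined how much speed a limit on the number of transition windows costs in multi-rate fluid scheduling. For period ratios bounded by a constant $R\ge2$, coming within $1+\varepsilon$ of the best fluid assignment takes $\Theta(\varepsilon^{-3/2})$ windows in the worst case, on any number of processors. The rates may have to keep changing long after the last carry-over job has finished. For arbitrary periods, a number of windows polynomial in $1/\varepsilon$ still suffices, and this yields an approximation scheme for rate and window assignment.

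Two questions remain open. For unrestricted period ratios, our bounds place the exponent between $3/2$ and $7/2$. We also do not know the complexity of computing an exactly optimal assignment with a given number of windows.
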